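# Weak Gaussian Factors in the Presence of Many Explanatory Variables: A Statistical and Computational Reduction to One Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how well weak latent factors can be recovered from $p$ time series of length $T$ that also depend on many observed predictors. We take $p\asymp T$ and Gaussian factors, loadings and noise with known covariances. The coefficient vectors are drawn independently from a known, otherwise arbitrary, law.

We reduce the problem to a single regression without factors. Suppose a regression method has asymptotically the smallest prediction risk among all procedures, or among all polynomial-time procedures. Then its residuals determine, through an explicit matrix equation, the best accuracy of factor recovery in the same class, and an eigen-analysis of those residuals attains it. The estimated space has dimension $o(T)$, and at most the number of factors if the regression effects are sub-Gaussian.

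For one stationary factor, an i.i.d. Gaussian design and i.i.d. centered, finitely supported coefficients, we obtain the recovery threshold in closed form. It is the statistical threshold when a scalar fixed-point equation has a unique solution. It is the polynomial-time threshold under the conjecture that approximate message passing is optimal for one regression.

## 1 Introduction

Large panels of dependent data usually come with long lists of explanatory variables. Asset returns are recorded together with hundreds of proposed predictors, and environmental series with many local and global covariates. Part of the common movement in such a panel is explained by the predictors, and the remainder is often faint. The analyst then needs to know whether that remainder can be extracted, and by what method.

A standard model for this situation is a regression whose errors contain latent factors. Building on Lam and Yao (2012), Chang et al. (2015) estimate the regression first and apply an eigen-analysis to the residuals. Gao and Tsay (2024) allow a diverging number of predictors, fit each series by the Lasso, and treat the residuals by the method of Gao and Tsay (2022). They show that the unknown coefficients do not affect the convergence rates for the loading space when the factor strength diverges and the regression is estimated consistently.

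Two questions remain. What is the cost of the predictors when the regression cannot be estimated consistently? And is anything lost by fitting the series separately, when a joint method could use the whole panel?

Without predictors, sharp limits for weak factors are well understood; see Paul (2007), Onatski (2012), Li et al. (2017) and Miolane (2017). Lesieur et al. (2015), Perry et al. (2018) and Guionnet et al. (2022) treat independent non-Gaussian noise entries through their score function. The closest work is Zhang and Mondelli (2024), which covers one factor in Gaussian noise with separable covariance. Chen et al. (2026) give replica predictions for rotationally invariant noise.

An unknown sparse regression effect is a different kind of noise. It is non-Gaussian and dependent over time, and in some regimes its score is believed to be computationally intractable (Celentano and Montanari, 2022). A purely statistical limit may then say little about what can be done.

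The goal of this paper is to answer both questions, with and without a constraint on computation, for Gaussian factors, loadings and noise and independent random coefficient vectors. There are three contributions.

First, we show that a best regression method in a class of procedures determines the exact limit of factor recovery in that class, and that regression followed by eigen-analysis attains this limit. Second, for polynomial-time procedures the proof is a reduction: a factor estimator that exceeds the limit yields a better method for one regression. Reductions in the tradition of Berthet and Rigollet (2013) typically locate a computational barrier up to its order of magnitude. Ours preserves the exact threshold and the accuracy above it. Third, we evaluate the threshold for a Gaussian design with i.i.d., possibly sparse, coefficients, and show that a computational gap in that regression produces one in factor recovery.

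Section 2 gives the model and the method, Section 3 the theory, Section 4 some examples, and Section 5 concludes. Proofs are in the Appendix.

We write $|x|$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$, $\|A\|_*$ for the operator, Frobenius and nuclear norms. The semidefinite order is $\preceq$, and $A_+$ is the positive part of a symmetric matrix. Expectation given $Z$ is $E_Z$. The letter $C$ denotes constants that do not depend on $T$.

## 2 Models and Methodology

### 2.1 Setting

Consider $y_t=Bz_t+Lf_t+\varepsilon_t$ for $t=1,\dots,T$, with $y_t\in\mathbb R^p$, observed predictors $z_t\in\mathbb R^m$ and latent factors $f_t\in\mathbb R^r$. Let $b_i'$ and $\ell_i'/\sqrt T$ be the rows of $B$ and $L$. Stacking the $i$-th series over time gives
$$Y_i=Zb_i+T^{-1/2}F\ell_i+e_i\in\mathbb R^T,\qquad i=1,\dots,p, \tag{2.1}$$
where $Z$ and $F$ have rows $z_t'$ and $f_t'$. The matrix $\Gamma=\mathrm{Cov}(\mathrm{vec}\,F)$ describes the strength and dynamics of the factors. With $p\asymp T$, the eigenvalues of $L'L$ are of order one. This is the boundary case $\delta_1=1$ in the notation of Gao and Tsay (2024).

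An estimator of the factor space is an orthogonal projection $P$ on $\mathbb R^T$, computed from $Z$ and the $Y_i$. Its accuracy is
$$\mathrm{Acc}(P)=T^{-1}E\|PF\|_F^2 .$$

A *procedure* is a sequence of possibly randomized maps, indexed by $T$. It receives $Z$ and may depend on $\Gamma$ and on the law of $b_i$. Throughout, $\mathcal C$ is one of two classes.

- The *unrestricted class* contains all measurable procedures.
- The *polynomial class*, defined for $m\le T^{O(1)}$, contains those using $T^{O(1)}$ operations. An operation is a real arithmetic step, a comparison, an exponential, a symmetric eigendecomposition, a normal draw, or a draw of $b_i$ given $Z$. The program may vary with $T$.

The proofs use only that $\mathcal C$ contains these operations and is closed under polynomially many calls to its members. The factors are *recoverable in* $\mathcal C$ if some $P\in\mathcal C$ of rank at most $r$ has $\liminf\mathrm{Acc}(P)>0$.

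### 2.2 Estimation

#### 2.2.1 The Regression Step

Consider one series without factors, $n=\mu+e$ with $\mu=Zb$. A residual map $\psi(n)$ gives the fitted value $n-\psi(n)$, whose prediction risk is
$$\mathrm{risk}(\psi)=T^{-1}E|\psi(n)-e|^2 .$$
We call $\psi\in\mathcal C$ *unimprovable in* $\mathcal C$ if
$$\liminf_{T\to\infty}\{\mathrm{risk}(\phi)-\mathrm{risk}(\psi)\}\ge0\quad\text{for every }\phi\in\mathcal C. \tag{2.2}$$
The Bayes residual $S(n)=n-E(\mu\mid Z,n)$ is always unimprovable in the unrestricted class.

We adopt three conventions.

- Any random seed used by $\psi$ is regarded as part of $Z$.
- A mean over variables that can be simulated is computed by Monte Carlo. Under polynomial moment bounds, error $T^{-k}$ has polynomial cost for any fixed $k$, so we do not display such errors.
- An event of vanishing probability that depends only on $Z$ may be discarded.

Put $J=E_Z\{\psi(n)\psi(n)'\}$. Without loss of generality,
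$$|\psi|^2\le CT,\qquad \|J\|\le C. \tag{2.3}$$
To arrange this, first project $\psi$ onto the ball of radius $2\sqrt T$, which raises the risk by at most $o(1)$. Then delete its components along the eigenvectors $v$ of $J$ with eigenvalue above $5$. This cannot raise the risk, because $E_Z\{v'(\psi-e)\}^2\ge(\sqrt5-1)^2>1=E(v'e)^2$.

#### 2.2.2 Estimation of the Factor Space

For $x\in\mathbb R^T$ define the $rT\times r$ matrix
$$U(x)=T^{-1/2}\Gamma^{1/2}(I_r\otimes x).$$
Write $U=U(\psi(n))$ and $U_i=U(\psi(Y_i))$. With one factor, $U_i$ is the $i$-th residual series filtered by the factor dynamics.

Fix $\epsilon\in(0,1/2)$, let $p_1=\lfloor(1-\epsilon)p\rfloor$, and form
$$M=\sum_{i\le p_1}U_i(I_r+U_i'U_i)^{-1}U_i'-p_1E_Z(UU'). \tag{2.4}$$
Take the eigenvectors $v$ of $M$ with eigenvalues in $[1-\epsilon^2,1+\epsilon^2]$. Let $W\subset\mathbb R^T$ be spanned by the $r$ blocks of all the vectors $\Gamma^{1/2}v$, and let $P_W$ be the projection on $W$. A signal eigenvalue at one also appears in the Gaussian method of Zhang and Mondelli (2024).

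The remaining series reduce the dimension. Put
$$\widehat\Omega=P_W\Big\{\frac1{p-p_1}\sum_{i>p_1}Y_iY_i'-E_Z(nn')\Big\}P_W .$$
Let $\widehat P$ project on the $r$ leading eigenvectors of $\widehat\Omega$ within $W$. If $\dim W\le r$, set $\widehat P=P_W$.

## 3 Theoretical Properties

**Assumption 1.** The number $r$ is fixed, $C^{-1}\le p/T\le C$ and $\|\Gamma\|\le C$. The vectors $\mathrm{vec}\,F\sim N(0,\Gamma)$, $\ell_i\sim N(0,I_r)$ and $e_i\sim N(0,I_T)$ are independent of each other and of $(Z,B)$.

**Assumption 2.** Given $Z$, the vectors $b_i$ are i.i.d.

**Assumption 3.** The residual map $\psi$ is unimprovable in $\mathcal C$ and satisfies (2.3).

**Assumption 4.** $E_Z\exp\{(v'\mu)^2/C\}\le2$ for every unit vector $v$.

The factors may be cross-correlated or nonstationary, and some may be white noise. Assumption 2 imposes no sparsity, smoothness or moment condition, and no condition on the design. By appending $I_T$ to $Z$, it also covers any additional noise that is i.i.d. across series.

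Assumption 3 can always be met in the unrestricted class. In the polynomial class it is a hypothesis about one regression. Assumption 4 is used only to pass from $P_W$ to $\widehat P$.

For $0\preceq X\preceq I_{rT}$ define
$$Q(X)=p\,E_Z\{Uq(I_r+q)^{-1}U'\},\qquad q=U'XU .$$
Lemma 4 shows that the equation
$$X=I-\{I+Q(X)\}^{-1} \tag{3.1}$$
has a largest solution $X_*$. Put
$$\rho_T=T^{-1}E\,\mathrm{tr}(\Gamma X_*).$$
Apart from $p$ and $\Gamma$, this number depends only on the residuals of one regression without factors.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) Every $P\in\mathcal C$ with $E\,\mathrm{rank}(P)=o(T)$ satisfies $\mathrm{Acc}(P)\le\rho_T+o(1)$.*

*(ii) For fixed $\epsilon$, the estimator $P_W$ belongs to $\mathcal C$, and*
$$E\dim W\le r^2\epsilon^2T+o(T),\qquad \mathrm{Acc}(P_W)\ge\rho_T-C\epsilon^{1/3}-o(1).$$

*(iii) If Assumption 4 also holds, then $\widehat P\in\mathcal C$ and $\mathrm{Acc}(\widehat P)\ge\rho_T-C\epsilon^{1/3}-o(1)$.*

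*Here $C$ does not depend on $\epsilon$. Hence the bound in (i) is attained when $\epsilon\to0$ sufficiently slowly.*

**Remark 1.** Part (i) applies to every joint method in the class, including methods that alternate between coefficients and factors. Its contrapositive needs no hardness hypothesis. Take any polynomial-time $\psi$ satisfying (2.3). If a polynomial-time estimator of rank $o(T)$ exceeds the corresponding $\rho_T$ by a constant, then some polynomial-time regression improves on $\psi$ by a constant for infinitely many $T$.

The next theorem identifies when $\rho_T$ vanishes. Define
$$\Delta=\frac1T\max_{A=A',\ \|A\|\le1}\big\{p\,E_Z\|U'AU\|_F^2-\|A\|_F^2\big\}\ \ge0 .$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) We have $C^{-1}(E\Delta)^2\le\rho_T\le C(E\Delta)^{1/3}$.*

*(ii) Let $r=1$ and $\chi=pT^{-2}\,\mathrm{tr}\{(J\Gamma)^2\}$. Then $\Delta\ge C^{-1}(\chi-1)_+$. If*
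$$\sup_{\|A\|\le1}\mathrm{Var}\{\psi(n)'A\psi(n)\mid Z\}=o_p(T^2), \tag{3.2}$$
*then also $\Delta\le(\chi-1)_++o_p(1)$.*

**Remark 2.** Condition (3.2) is of the type used by Bai and Zhou (2008). Under it, the threshold is $\chi=1$. Known coefficients correspond to $J=I$. By Lemma 1(c), $I-J$ equals $E_Z\{(e-\psi)(e-\psi)'\}$ up to $o_p(\sqrt T)$ in Frobenius norm. Thus, if $\Gamma\succeq C^{-1}I$, the index $\chi$ equals its known-coefficient value up to $o_p(1)$ exactly when $\mathrm{risk}(\psi)\to0$.

We now evaluate $\chi$ in the standard proportional model of sparse regression.

**Assumption 5.** We have $r=1$, $p/T\to c\in(0,\infty)$ and $m/T\to\gamma\in(0,\infty)$. The entries of $Z$ are i.i.d. $N(0,1/T)$. The entries of $B$ are independent of $Z$ and are i.i.d. copies of a fixed, centered, finitely supported variable $\beta$. The factor is a fixed stationary process with variance $\lambda$, autocorrelations $\alpha_k$ and bounded spectral density.

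Let $\mathrm{mmse}(t^2)=E\,\mathrm{Var}(\beta\mid\beta+t\xi)$, with $\xi$ an independent standard normal variable. Let $\tau^2$ be the largest solution of
$$\tau^2=1+\gamma\,\mathrm{mmse}(\tau^2). \tag{3.3}$$
Approximate message passing (AMP) estimates $b$ in polynomial time with limiting error $\mathrm{mmse}(\tau^2)$ per coordinate.

**Assumption 6.** Every estimator $\tilde b(n)$ in $\mathcal C$ has $\liminf m^{-1}E|\tilde b-b|^2\ge\mathrm{mmse}(\tau^2)$.

When (3.3) has a unique solution, the Bayes error per coordinate converges to $\mathrm{mmse}(\tau^2)$ (Reeves and Pfister, 2016; Barbier et al., 2019). Assumption 6 then holds for both classes. Otherwise, for the polynomial class, it is the conjectured optimality of AMP (see Celentano and Montanari, 2022), stated in our model of computation. We do not prove that conjecture.

**Theorem 3.** *Let Assumptions 1, 5 and 6 hold, and put*
$$\chi_*=\frac{c\lambda^2}{\tau^4}\left\{\sum_{k\ne0}\alpha_k^2+\frac{\gamma}{\gamma-(1-\tau^{-2})^2}\right\}. \tag{3.4}$$

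*(i) If $\chi_*>1$, the factor is recoverable in polynomial time. If $\chi_*\le1$, every $P\in\mathcal C$ of rank $o(T)$ has $\mathrm{Acc}(P)\to0$.*

*(ii) Let $\mathcal C$ be the polynomial class. Suppose the spectral density is bounded away from zero and $\limsup\mathrm{risk}(S)<1-\tau^{-2}$. Then, with the $\alpha_k$ held fixed, there is an open interval of values of $\lambda$ for which the factor is recoverable in the unrestricted class but not in polynomial time.*

**Remark 3.** Formula (3.4) separates three effects. The predictors raise the effective noise variance from $1$ to $\tau^2$. Serial dependence of the factor helps through its squared autocorrelations at all lags. The last fraction is at least one, because series that share a design have regression errors concentrated in common, known directions.

## 4 Examples

We illustrate the theory by three direct calculations with $r=1$ and $p/T\to c$. In each, the Bayes risk is attained in polynomial time, so the two classes have the same limit.

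**Example 1.** With no predictors and $\Gamma=\lambda I$, symmetry gives $X_*=xI$. In the limit, (3.1) becomes $x/(1-x)=c\lambda^2x/(1+\lambda x)$. Hence $x=(c\lambda^2-1)_+/(c\lambda^2+\lambda)$, the eigenvector overlap of Paul (2007).

**Example 2.** Let $b_i\sim N(0,V)$, with any design. The Bayes residual is the ridge residual $Jn$, where $J=(I+ZVZ')^{-1}$, and (3.2) holds. If $\Gamma$ and $ZVZ'$ share eigenvectors, with eigenvalues $g_j$ and $v_j$, then
$$\chi=pT^{-2}\sum_j g_j^2/(1+v_j)^2 .$$
Predictors are most costly when they occupy the same frequencies as the factor.

**Example 3.** Let $\Gamma=\lambda I$, and let $\mu_i$ be $0$ or $N(0,I)$ with equal probabilities. The type is revealed by $|n|^2/T$, and the best residual is asymptotically $n$ or $n/2$. Theorem 2(i) gives the threshold $5c\lambda^2/8=1$, whereas $\chi\to9c\lambda^2/16$. In a heterogeneous panel, therefore, the residual covariance alone does not determine the threshold.

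## 5 Concluding Remarks

In model (2.1), a best method for one regression, followed by a weighted eigen-analysis, is a best method for the factor space. This holds statistically. It also holds in polynomial time whenever a best polynomial-time regression exists. In this sense the two-step strategy loses nothing, provided its first step is optimal for prediction.

The results require Gaussian factors and loadings, independence across series given the design and the factors, and knowledge of $\Gamma$ and of the coefficient law. They do not cover latent components of diverging strength, such as the prominent noise of Gao and Tsay (2024). Some restriction on the coefficients is unavoidable: if $Z$ has rank $T$ and $B$ is unrestricted, the factor term can be absorbed into the regression.

## Appendix: Proofs

Write $\mathrm{vec}\,F=\Gamma^{1/2}\zeta$ with $\zeta\sim N(0,I_{rT})$. For a generic series put
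$$u=F\ell/\sqrt T,\qquad Y=n+u,\qquad \delta=e-\psi(n).$$
Then $u'x=\zeta'U(x)\ell$ for every $x$. Let
$$\bar J=pE_Z(UU')=(p/T)\,\Gamma^{1/2}(I_r\otimes J)\Gamma^{1/2}.$$
By (2.3), $\|U\|\le C$ and $\bar J\preceq C\Gamma$. All moments of $|\delta|^2/T$ and of $|u|$ are bounded.

A random vector is *computable* if it differs by $o_p(1)$ from the output of a procedure in $\mathcal C$ with input $(Z,n)$. Such a procedure may draw its own $\zeta$, $\ell$ and further series, but it does not see $e$.

We use the following consequence of the Cauchy–Schwarz inequality. For a standard Gaussian vector $g$, a fixed vector $d$ and a measurable set $D$,
$$\Pr(g+d\in D)\le e^{|d|^2/2}\Pr(g\in D)^{1/2}. \tag{A.1}$$

That an unimprovable predictor has errors uncorrelated with computable functions is familiar from multicalibration (Hébert-Johnson et al., 2018). Lemma 1(b) strengthens this by Gaussian data splitting, a device used, for example, by Rasines and Young (2023). Assumptions 1–3 are in force in Lemmas 1–5.

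**Lemma 1.**

*(a) For $\phi\in\mathcal C$, $T^{-1}E|\phi(n)-\psi(n)|^2\le2\{\mathrm{risk}(\phi)-\mathrm{risk}(\psi)\}+o(1)$.*

*(b) If $w$ is computable and $|w|=O_p(1)$, then $w'\delta=o_p(\sqrt T)$. Consequently $v'U(\delta)=o_p(1)$ for computable $v\in\mathbb R^{rT}$ with $|v|=O_p(1)$.*

*(c) The matrix $N=E_Z\{\delta\psi(n)'\}$ satisfies $E\|N\|_F^2=o(T)$.*

**Proof.** (a) Apply (2.2) to $(\phi+\psi)/2$ and use the parallelogram law.

(b) We may assume that $w=w(n)$ belongs to $\mathcal C$ and has unit length. Draw $g\sim N(0,I_T)$, and put
$$\kappa=T^{-1/3},\qquad n^+=n+\kappa g,\qquad n^-=n-g/\kappa .$$
The noises $e^\pm=n^\pm-\mu$ are independent. With $\hat\mu=n^+-\psi(n^+)$ and $w^+=w(n^+)$, define
$$\tilde\mu=\hat\mu+w^+w^{+\prime}(n^--\hat\mu).$$
This estimator belongs to $\mathcal C$. Writing $\delta^+=e^+-\psi(n^+)$, we have
$$E|\tilde\mu-\mu|^2=E|\delta^+|^2-E(w^{+\prime}\delta^+)^2+1+\kappa^{-2}.$$
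The Kullback–Leibler divergence between the laws of $e^+$ and $e$ is $O(T\kappa^4)=o(1)$, and $\kappa^{-2}=o(T)$. By uniform integrability,
$$\mathrm{risk}(n-\tilde\mu)=\mathrm{risk}(\psi)-T^{-1}E(w'\delta)^2+o(1).$$
Now (2.2) gives $E(w'\delta)^2=o(T)$. For the second claim, apply the first to each block of $\Gamma^{1/2}v$.

(c) By (2.3), $\|N\|\le C$, and $N$ can be simulated. So $N\psi(n)/\sqrt T$ is computable and bounded. Since $\|N\|_F^2=E_Z\{\delta'N\psi(n)\}$, part (b) and uniform integrability finish the proof. $\Box$

**Lemma 2.** *Put $V=U(\psi(Y))$ and $\hat\ell=(I+V'V)^{-1}V'\zeta$.*

*(a) $E|\psi(Y)-\psi(n)|^2=o(T)$.*

*(b) If $g=g(Y,\zeta)\in\mathbb R^r$ is the output of a procedure in $\mathcal C$ and $E|g|^2=O(1)$, then $E\,g'(\ell-\hat\ell)\to0$.*

*(c) $E\big\|E\{\psi(Y)\ell'\mid Z,\zeta\}-JF/\sqrt T\big\|_F^2\to0$.*

**Proof.** We first show that the laws of
$$(Z,\mu,e+u,\zeta,\ell)\quad\text{and}\quad(Z,\mu,e,\zeta+U(e)\ell,\ell) \tag{A.2}$$
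are at total variation distance $o(1)$. Their densities with respect to the law of $(Z,\mu,e,\zeta,\ell)$ are
$$\Lambda=\exp(u'e-|u|^2/2),\qquad \Lambda^*=\exp\{u'e-|U(e)\ell|^2/2\}.$$
Given $\ell$, the variables $|u|^2$ and $|U(e)\ell|^2$ have the same mean and have variance $O(|\ell|^4/T)$. Hence $\Lambda^*/\Lambda\to1$ in probability. By (A.1), this also holds under the first law. The distance $E\{\Lambda(1-\Lambda^*/\Lambda)_+\}$ therefore tends to zero.

(a) The procedure that draws $u$ and returns $\psi(n+u)$ belongs to $\mathcal C$. By (A.2) and $E|u|^2=O(1)$, its risk is $\mathrm{risk}(\psi)+o(1)$. Apply Lemma 1(a).

(b) Let $G(y,\zeta,\ell)$ be a bounded scalar procedure in $\mathcal C$. We claim that
$$E\,G(Y,\zeta,\ell)=E\,G(n,\zeta+U\ell,\ell)+o(1). \tag{A.3}$$
By (A.2), the left side is $E\,G(n,\zeta+U\ell+d,\ell)+o(1)$, where $d=U(\delta)\ell$.

Write $\zeta=\zeta_1+\zeta_2$ with independent $N(0,I/2)$ terms. Let $\bar G(x)$ be the average of $G(n,x+\zeta_2+U\ell,\ell)$ over $\zeta_2$ and the randomization in $G$. The gradient $\nabla\bar G(x)$ is the corresponding average of $2G\zeta_2$. It is bounded in norm and can be simulated.

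Lemma 1(b) gives $d'\nabla\bar G(\zeta_1)=o_p(1)$. Since $|d|=O_p(1)$ and $\zeta_1$ is independent of $(Z,\mu,e,\ell)$, (A.1) gives $d'\nabla\bar G(\zeta_1+td)=o_p(1)$ for each $t\in[0,1]$. This variable is bounded by $C|d|$. Taking expectations and integrating over $t$ proves (A.3).

Let $[\cdot]_k$ clip each coordinate to $[-k,k]$. Take $G=[g]_k'[\ell-\hat\ell]_k$, with $\hat\ell$ regarded as a function of $(y,\zeta)$. Under the law on the right of (A.3), the Gaussian regression formula shows that $\ell-\hat\ell$ is centered Gaussian given $Z$ and the first two arguments. So the expectation on the right is zero.

To remove the clipping on the left, it suffices to show $E|V'\zeta|^4=O(1)$. By (A.1),
$$\Pr(|V'\zeta|>t)\le\Pr(|u|>a)+e^{a^2/2}\Pr(|U'\zeta|>t)^{1/2}.$$
The last probability is at most $Ce^{-t^2/C}$, because $U$ is bounded and independent of $\zeta$. Taking $a$ to be a small multiple of $t$ gives the moment bound.

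(c) Fix $Z$. Put
$$\bar\psi(x)=E_Z\psi(\mu+x),\qquad \omega_u(e)=\exp(-|u|^2/2)\sinh(u'e)-u'e .$$
Using the density $\Lambda$ and the symmetry of $\ell$,
$$E\{\psi(Y)\ell'\mid Z,\zeta\}=(J+N')F/\sqrt T+E_\ell\big[E_e\{\bar\psi(e)\omega_u(e)\}\ell'\big].$$
The term in $N$ is negligible by Lemma 1(c).

Now fix $\ell$, and let $u^*,e^*$ be independent copies of $u,e$. A direct calculation gives $E_e(\omega_u\omega_{u^*})=\sinh x-x$, where $x=u'u^*$. Since $|\bar\psi|^2\le CT$, the Cauchy–Schwarz inequality yields
$$E_u|E_e\bar\psi\,\omega_u|^2=E_{e,e^*}\big[\bar\psi(e)'\bar\psi(e^*)\,E_u\{\omega_u(e)\omega_u(e^*)\}\big]\le CT\{E(\sinh x-x)^2\}^{1/2}.$$
The Gaussian bilinear form $x$ is sub-exponential with scale $C|\ell|^2/\sqrt T$. For $|\ell|\le T^{1/4}$ it also satisfies $E\exp(4|x|)\le C$. As $|\sinh x-x|\le|x|^3\exp|x|$, the display is then at most $C|\ell|^6T^{-1/2}$.

For larger $\ell$, use the crude bound $CT(1+|\ell|^2)$ and the Gaussian tail of $\ell$. Multiplying by $|\ell|^2$ and averaging completes the proof. $\Box$

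Until part (ii) of Theorem 1, $M$ is formed from all $p$ series. Thus $M=K-\bar J$, where
$$K=\sum_iU_ia_iU_i',\qquad a_i=(I+U_i'U_i)^{-1}\succeq C^{-1}I .$$
The next lemma is the reduction. It combines integration by parts (Stein, 1981) with the projection of Hájek (1968). The influence of one series on a panel statistic can be simulated, so by Lemma 1 it cannot be correlated with the regression error of that series.

**Lemma 3.** *Let the $rT\times rT$ matrix $A$ be computed from the data by a procedure in $\mathcal C$, with $\|A\|+\|AK^{1/2}\|\le C$. Then*
$$E\,\zeta'A(I-M)\zeta=E\,\mathrm{tr}A+o(T).$$

**Proof.** Put $v=A'\zeta$. Given $Z$ and all $(Y_i,\mu_i,\ell_i)$, the vector $\zeta$ is Gaussian, and its log density has gradient $-\zeta+\sum_iU(e_i)\ell_i$. Integration by parts gives
$$E\,v'\Big\{\zeta-\sum_iU(e_i)\ell_i\Big\}=E\,\mathrm{tr}A. \tag{A.4}$$

Consider the following procedure with input $(Y,\zeta)$. It draws a uniform index $\iota$, sets $Y_\iota=Y$, simulates the other series given $(Z,\zeta)$, and returns $g=U_\iota'v$. Then $E|g|^2\le Cp^{-1}E\,v'Kv=O(1)$. Lemma 2(b), multiplied by $p$, gives
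$$E\,v'K\zeta=\sum_iE\,v'U_i\ell_i+o(T). \tag{A.5}$$

Put $D_i=U(\psi(Y_i)-e_i)\ell_i$. By (A.4) and (A.5), it remains to prove
$$\sum_iE\,v'D_i=E\,v'\bar J\zeta+o(T).$$
Let
$$\bar v=E(v\mid Z,\zeta),\qquad v_i=E(v\mid Z,\zeta,Y_i)-\bar v .$$
Given $(Z,\zeta,Y_i)$, the vectors $v$ and $D_i$ are independent. Hence $E\,v'D_i=E\,\bar v'D_i+E\,v_i'D_i$.

By Lemma 2(c), $\sum_iE(D_i\mid Z,\zeta)$ differs from $\bar J\zeta$ by $o(\sqrt T)$ in $L^2$. Therefore $\sum_iE\,\bar v'D_i=E\,v'\bar J\zeta+o(T)$.

The series are independent given $(Z,\zeta)$, so the $v_i$ are orthogonal and $\sum_iE|v_i|^2\le E|v|^2=O(T)$. Thus $E|v_\iota|^2=O(1)$.

Moreover, $v_\iota$ is computable from $n=\mu_\iota+e_\iota$. Draw $(\iota,\zeta,\ell_\iota)$ and set $Y_\iota=n+u$. Then estimate each of the two conditional means from $T^2$ simulated panels.

Lemmas 2(a) and 1(b) now give
$$v_\iota'D_\iota=-v_\iota'U(\delta)\ell_\iota+o_p(1)=o_p(1).$$
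This variable is uniformly integrable, since all moments of $|D_\iota|$ are bounded. Hence $\sum_iE\,v_i'D_i=p\,E\,v_\iota'D_\iota=o(T)$. $\Box$

We record three consequences. Fix $\eta\in(0,1)$. Let $\Pi$ be the spectral projection of $M$ on $\{x:|x-1|>\eta\}$, and put
$$h_\eta(x)=\frac{1\{|x-1|>\eta\}}{1-x}.$$
Since $K=M+\bar J$, both $\|h_\eta(M)K^{1/2}\|$ and $\|(I-\Pi)K^{1/2}\|$ are bounded.

First, let $H\in\mathcal C$ be a matrix of bounded norm computed from the data. Lemma 3 with $A=\Pi Hh_\eta(M)$ and with $A=(I-\Pi)Hh_\eta(M)$ gives
$$E\,\zeta'\Pi H\Pi\zeta=E\,\mathrm{tr}\{Hh_\eta(M)\}+o(T),\qquad E\,\zeta'(I-\Pi)H\Pi\zeta=o(T). \tag{A.6}$$

Second, the choice $A=I-\Pi$ gives
$$E\,\mathrm{rank}(I-\Pi)\le r\eta T+o(T). \tag{A.7}$$

Third,
$$E\,\#\{\text{eigenvalues of }M\text{ above }1+\eta\}=o(T). \tag{A.8}$$
To see this, let $H$ in (A.6) be the spectral projection on $(1+\eta,\infty)$. The left side is nonnegative, while an eigenvalue $x$ contributes $-1/(x-1)$ to the trace. So the expected number of eigenvalues in $(1+\eta,k]$ is $o(T)$ for each $k$. At most $rp/k$ eigenvalues exceed $k$, because $M\preceq K$ and $\mathrm{tr}K\le rp$.

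**Lemma 4.** *Fix $Z$. For $\eta\in(0,1]$ and $s\in[0,1]$, define*
$$\Psi(X)=I-\{(1+\eta)I+sQ(X)\}^{-1},\qquad 0\preceq X\preceq I .$$

*(a) The map $\Psi$ has a unique fixed point $X_{\eta,s}$. For every $X$ and $k\ge1$,*
$$\|X-X_{\eta,s}\|_*\le C^k\|X-\Psi(X)\|_*+rT(1+\eta)^{-k}.$$

*(b) As $\eta\downarrow0$, $X_{\eta,s}$ decreases to the largest fixed point $X_{0,s}$ of the map with $\eta=0$. For $\eta,\tilde\eta,s,\tilde s\in[0,1]$,*
$$\|X_{\eta,s}-X_{\tilde\eta,\tilde s}\|_*\le CT(|\eta-\tilde\eta|+|s-\tilde s|)^{1/3}.$$

**Proof.** (a) The function $x/(1+x)$ is operator monotone and operator concave, so $\Psi$ is monotone and concave. Since $\Psi(0)=\eta I/(1+\eta)$ and $\Psi\preceq I$,
$$\Psi(tX)\succeq\Big\{t+(1-t)\frac{\eta}{1+\eta}\Big\}\Psi(X),\qquad 0\le t\le1 .$$
By induction, $\Psi^k(0)\succeq\{1-(1+\eta)^{-k}\}\Psi^k(I)$. Every $\Psi^k(X)$ lies between $\Psi^k(0)$ and $\Psi^k(I)$. This proves existence and uniqueness, and gives $\|\Psi^k(X)-X_{\eta,s}\|\le(1+\eta)^{-k}$.

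The map $\Psi$ is also $C$-Lipschitz in nuclear norm, because $pE_Z\|U'HU\|_*\le\|\bar J\|\,\|H\|_*$. Telescoping $X-\Psi^k(X)$ proves (a).

(b) Write $X=X_{\eta,s}$. Since $Q\preceq\bar J$, we have $0\prec X\preceq(1-C^{-1})I$, and
$$X(I-X)^{-1}-sQ(X)=\eta I .$$
The derivative of the left side in $X$ is $\mathcal L=\mathcal A-s\mathcal B$, where
$$\mathcal A(H)=(I-X)^{-1}H(I-X)^{-1},\qquad \mathcal B(H)=pE_Z\{U(I+q)^{-1}U'HU(I+q)^{-1}U'\}.$$
Both maps are self-adjoint for the trace inner product. Since $\mathcal B(X)\preceq Q(X)$,
$$\mathcal L(X)\succeq X^2+\eta I. \tag{A.9}$$
Thus the order-preserving map $s\mathcal A^{-1}\mathcal B$ sends $X\succ0$ strictly below $X$, and so has spectral radius less than one. It follows that $\mathcal L$ is positive definite and that $\mathcal L^{-1}$ preserves order.

By the implicit function theorem, the derivatives $\dot X$ in $\eta$ and in $s$ are $\mathcal L^{-1}(I)$ and $\mathcal L^{-1}(Q(X))$. Both are positive semidefinite. For either one, (A.9) gives
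$$\mathrm{tr}(X^2\dot X)\le\mathrm{tr}\{\mathcal L(X)\dot X\}=\mathrm{tr}\{X\mathcal L(\dot X)\}\le CT .$$
Hence $X$ increases in each parameter, and $\mathrm{tr}X^3$ is $CT$-Lipschitz in each.

For $x\ge y\ge0$ we have $(x-y)^3\le x^3-y^3$. Apply this to the ordered eigenvalues, changing one parameter at a time, and use Hölder's inequality. This gives the stated bound, which passes to the limit $\eta\downarrow0$.

The limit is a fixed point for $\eta=0$. Any other such fixed point $X^\circ$ satisfies $X^\circ\preceq\Psi(X^\circ)$ for every $\eta>0$. Iterating gives $X^\circ\preceq X_{\eta,s}$. $\Box$

**Lemma 5.** *For fixed $\eta\in(0,1)$,*
$$\rho_T-o(1)\le T^{-1}\mathrm{tr}\,\Gamma-T^{-1}E\,\mathrm{tr}\{\Gamma h_\eta(M)\}\le\rho_T+C\eta^{1/3}+o(1).$$

**Proof.** Call a matrix *negligible* if its operator norm is bounded and its expected nuclear norm is $o(T)$. Put
$$\varphi_\eta(x)=\frac1{1+\eta-\min(x,1)},\qquad \Phi=E_Z\varphi_\eta(M),\qquad \tilde X=(I-\Phi)_+ .$$

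*Step 1: $\Phi-(I-\tilde X)$ is negligible.* Let $H$ be the spectral projection on $(1,\infty)$ of an independently simulated version of $\Phi$. For any $\sigma\in(0,1)$, (A.6) with window $\sigma$ gives
$$E\,\mathrm{tr}\{Hh_\sigma(M)\}\le E\,\zeta'H\zeta+o(T)=E\,\mathrm{tr}H+o(T).$$
We have $\varphi_\eta\le h_\sigma$ below $1-\sigma$. By (A.7) and (A.8), therefore,
$$E\,\mathrm{tr}\{H(\Phi-I)\}\le r\sigma T/\eta+o(T).$$
Letting $\sigma\downarrow0$ shows that $(\Phi-I)_+$ is negligible, as claimed.

*Step 2: resolvents.* Let $M^0$ be formed from $U_i^0=U(\psi(\mu_i+e_i))$, with weights $a_i^0$. Lemma 2(a) gives $E\|M-M^0\|_*=o(T)$.

Put $z=1+\eta+\mathrm i\sigma$ with $0<\sigma<\eta/2$, and $R=(zI-M^0)^{-1}$. Let $R_1$ and $R_{1j}$ be the resolvents with the indicated summands removed. Constants in $O(\sigma)$ below may depend on $\eta$.

By (A.8), each of $R$ and $R_1$ equals $\varphi_\eta(M)$, up to a negligible matrix and a matrix of norm $O(\sigma)$. By Step 1, $E_ZR$ and $E_ZR_1$ equal $I-\tilde X$ up to errors of the same two kinds.

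Identify the first series with the generic one, so that $U=U_1^0$ and $a=a_1^0$. We claim that
$$U'(R_1-E_ZR_1)U=o_p(1). \tag{A.10}$$
Write the right-hand factor as $U=U(e)-U(\delta)$. Lemma 1(b), applied to real and imaginary parts, gives $U'R_1U(\delta)\to0$ in $L^1$. By Jensen's inequality, the same holds with $E_ZR_1$ in place of $R_1$.

For $U'R_1U(e)$, the Woodbury identity shows that removing series $j$ changes it by at most $C_\sigma x_jy_j$, where
$$x_j=\|U'R_{1j}U_j^0\|,\qquad y_j=\|U_j^{0\prime}R_{1j}U(e)\| .$$
Here $x_j$ is bounded, and $Ex_j^2=O(T^{-1})$ by (2.3). Also $Ey_j^4=O(T^{-2})$, because $e$ is Gaussian and independent of the other factors. By the Efron–Stein inequality, the expected variance given $Z$ and the first series is $O(pT^{-3/2})=o(1)$. This proves (A.10).

*Step 3: the fixed-point equation.* The Woodbury identity gives $RUa=R_1U\Theta$, where
$$\Theta=\{I+U'(I-R_1)U\}^{-1}=a+aU'RUa .$$
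The second expression shows that $\Theta$ is bounded for fixed $\sigma$. For small $\sigma$, Step 2 gives
$$\Theta=(I+U'\tilde XU)^{-1}+O(\sigma)+o_p(1).$$
Taking $E_Z$ in $I=R(zI-M^0)$ yields
$$I=(E_ZR)(zI+\bar J)-pE_Z(R_1U\Theta U').$$
We have $E\|R_1U\|_F^2\le CT^{-1}E\|R_1\|_F^2\le C_\eta+o(1)$. So replacing $\Theta$ by its approximation costs $O(\sigma T)+o(T)$ in expected nuclear norm.

Given $Z$, the matrices $R_1$ and $U$ are independent, and $pE_Z\{U(I+U'\tilde XU)^{-1}U'\}=\bar J-Q(\tilde X)$. Letting $\sigma\downarrow0$, we obtain
$$E\big\|I-(I-\tilde X)\{(1+\eta)I+Q(\tilde X)\}\big\|_*=o(T).$$
Lemma 4(a) and Step 1 now show that $\Phi-(I-X_{\eta,1})$ is negligible.

*Step 4: conclusion.* Define the measure $\nu_T(D)=T^{-1}E\,\mathrm{tr}\{\Gamma\,1_D(M)\}$. Pass to any subsequence along which $\nu_T\to\nu$ weakly and $T^{-1}\mathrm{tr}\,\Gamma-\rho_T\to d$. By (A.7) and (A.8), $\nu$ is carried by $[-C,1)$.

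Step 3 and Lemma 4(b) give, for every $\eta$,
$$0\le d-\int\varphi_\eta\,d\nu\le C\eta^{1/3}.$$
By monotone convergence, $d=\int(1-x)^{-1}d\nu$. On $[1-\eta,1)$ we have $(1-x)^{-1}\le2\{(1-x)^{-1}-\varphi_\eta(x)\}$. This interval therefore contributes at most $C\eta^{1/3}$ to $d$. Hence every limit point of $\int h_\eta\,d\nu_T$ lies in $[d-C\eta^{1/3},d]$, which proves the lemma. $\Box$

**Proof of Theorem 1.** Define $\tilde F$ by $\mathrm{vec}\,\tilde F=\Gamma^{1/2}(I-\Pi)\zeta$. By (A.6) with $H=\Gamma$,
$$E\|F-\tilde F\|_F^2=E\,\mathrm{tr}\{\Gamma h_\eta(M)\}+o(T),\qquad E\|\tilde F\|_F^2=\mathrm{tr}\,\Gamma-E\|F-\tilde F\|_F^2+o(T).$$

(i) Apply (A.6) with $H=\Gamma^{1/2}(I_r\otimes P)\Gamma^{1/2}$, which belongs to $\mathcal C$. This gives
$$E\|P(F-\tilde F)\|_F^2\le C\eta^{-1}E\,\mathrm{rank}(P)+o(T)=o(T).$$
By Lemma 5,
$$\mathrm{Acc}(P)\le T^{-1}E\|\tilde F\|_F^2+o(1)\le\rho_T+C\eta^{1/3}+o(1).$$
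Let $\eta\downarrow0$.

(ii) Apply the preceding results to the first $p_1$ series, with $\eta=\epsilon^2$. The dimension bound follows from (A.7). The columns of $\tilde F$ lie in $W$, so
$$\|P_WF\|_F^2\ge\|F\|_F^2-\|F-\tilde F\|_F^2 .$$
Lemma 5 gives $\mathrm{Acc}(P_W)\ge T^{-1}E\,\mathrm{tr}(\Gamma X_{0,p_1/p})-o(1)$. By Lemma 4(b), this is at least $\rho_T-C\epsilon^{1/3}-o(1)$.

(iii) Outside an event of exponentially small probability, $\|F\|_F^2\le CT$. Condition on such an $F$, on $Z$ and on $W$. The remaining series are i.i.d. and sub-Gaussian, with second moment $E_Z(nn')+FF'/T$.

Put $\Omega=P_WFF'P_W/T$ and $x=\dim W/(p-p_1)$. The standard covariance bound for sub-Gaussian vectors (Vershynin, 2018, Sections 4.6–4.7) bounds the conditional mean of $\|\widehat\Omega-\Omega\|$ by $C(\sqrt x+x)$. Part (ii) gives $Ex\le C\epsilon+o(1)$. Since $\Omega$ has rank at most $r$,
$$T^{-1}\|\widehat PF\|_F^2=\mathrm{tr}(\widehat P\Omega)\ge\mathrm{tr}\,\Omega-2r\|\widehat\Omega-\Omega\|.$$
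Thus $\mathrm{Acc}(\widehat P)\ge\mathrm{Acc}(P_W)-C\epsilon^{1/2}-o(1)$. $\Box$

**Proof of Theorem 2.** (i) Write $X=X_*$ and $x=\mathrm{tr}X/T$. Equation (3.1) gives $Q(X)=X(I-X)^{-1}$, so
$$pE_Z\|U'XU\|_F^2\ge\mathrm{tr}\{XQ(X)\}\ge\mathrm{tr}X^2+\mathrm{tr}X^3 .$$
Taking $A=X$ shows $\Delta\ge x^3/r^2$.

Conversely, let $\eta\downarrow0$ in the positivity of $\mathcal L$ from Lemma 4. This gives $\mathrm{tr}\{A\mathcal B(A)\}\le\mathrm{tr}\{A\mathcal A(A)\}$. For $\|A\|\le1$, the right side is at most $\|A\|_F^2+C\,\mathrm{tr}X$. The left side is at least $pE_Z\|U'AU\|_F^2-CpE_Z\mathrm{tr}\,q$, and $pE_Z\mathrm{tr}\,q=\mathrm{tr}(X\bar J)\le C\,\mathrm{tr}X$. Hence $\Delta\le Cx$.

Finally, $X\preceq Q(X)\preceq C\Gamma$ gives $C^{-1}x^2\le\mathrm{tr}(\Gamma X)/T\le Cx$. Take expectations and apply Jensen's inequality.

(ii) Let $\tilde J=\Gamma^{1/2}J\Gamma^{1/2}$, so that $E_Z(U'AU)=\mathrm{tr}(A\tilde J)/T$. When $\chi>1$, Jensen's inequality with $A=\tilde J/\|\tilde J\|$ gives the lower bound. Under (3.2), uniformly in $\|A\|\le1$,
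$$pE_Z(U'AU)^2=p\{\mathrm{tr}(A\tilde J)/T\}^2+o_p(T)\le\chi\|A\|_F^2+o_p(T).$$
This gives the upper bound. $\Box$

**Proof of Theorem 3.** We may assume $\|Z\|\le C$, so Assumption 4 holds. Set
$$\tau_0^2=1+\gamma E\beta^2,\qquad \tau_{k+1}^2=1+\gamma\,\mathrm{mmse}(\tau_k^2),$$
so that $\tau_k\downarrow\tau$. Let $g_k(y)=E(\beta\mid\beta+\tau_k\xi=y)$. This function is Lipschitz, and its derivative has mean $\theta_k=\mathrm{mmse}(\tau_k^2)/\tau_k^2$. The AMP iteration starts at $b^0=0$, $x^0=n$, and continues by
$$b^{k+1}=g_k(b^k+Z'x^k),\qquad x^{k+1}=n-Zb^{k+1}+\gamma\theta_kx^k .$$

We use the following statements of state evolution (Bayati and Montanari, 2011; Javanmard and Montanari, 2013, for matrix-valued iterates). For fixed $k$, in probability,
$$|b^{k+1}-b|^2/m\to\mathrm{mmse}(\tau_k^2),\qquad |x^k|^2/T\to\tau_k^2 .$$
Next run the iteration on two series with the same $Z$, independent coefficients, and noise cross-covariance $sI$, where $0\le s<1$. Then $x_1^{k\prime}x_2^k/T\to\kappa_k(s)$, where $\kappa_0(s)=s$ and
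$$\kappa_{k+1}(s)=s+\gamma E\prod_{j=1}^2\{g_k(\beta_j+\xi_j)-\beta_j\}. \tag{A.11}$$
Here $(\xi_1,\xi_2)$ is centered Gaussian, independent of $(\beta_1,\beta_2)$, with variances $\tau_k^2$ and covariance $\kappa_k(s)$. The iterates are Lipschitz in $n$, so these limits also hold in $L^1$.

*Step 1: an unimprovable residual.* Let $\hat b=b^{k_T}$, with $k_T\to\infty$ so slowly that $\hat b$ has polynomial cost and its error tends to $\mathrm{mmse}(\tau^2)$.

Let $\phi\in\mathcal C$ satisfy $E|\phi|^2=O(T)$. Applying Assumption 6 to $\hat b\pm tZ'\phi$ and letting $t\downarrow0$ gives $E\,\phi'Z(\hat b-b)=o(T)$. Taking for $\phi$ the difference between a clipped competitor and $n-Z\hat b$ shows that $n-Z\hat b$ is unimprovable. Let $\psi$ be its normalization (2.3). By Lemma 1(a), the two differ by $o(\sqrt T)$ in $L^2$.

Assumption 6 and the parallelogram law give $\lim_k\limsup_Tm^{-1}E|b^k-\hat b|^2=0$. Since $\gamma\theta_k\to1-\tau^{-2}<1$, the recursion for $x^k$ yields
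$$\lim_{k\to\infty}\limsup_{T\to\infty}T^{-1}E|x^k-\tau^2\psi(n)|^2=0. \tag{A.12}$$
In particular, $\mathrm{tr}J/T\to\tau^{-2}$ in probability.

*Step 2: condition (3.2).* For $0\preceq A\preceq I$, the variable $|A^{1/2}x^k|$ is Lipschitz in $(b,e)$, uniformly in $A$. By the bounded-differences inequality, $b$ is at expected Hamming distance $O(\sqrt m)$ from any set of probability at least $1/2$. Together with Gaussian concentration in $e$, this gives
$$\mathrm{Var}(|A^{1/2}x^k|\mid Z)=O(\sqrt T).$$
Now (A.12) and $|\psi|^2\le CT$ imply (3.2), after splitting the symmetric part of a general $A$ into its positive and negative parts.

*Step 3: the value of $\chi$.* Put $D_k=E_Z(x^ke')$. By the Hermite expansion in $e$,
$$T^{-1}E_Z(x_1^{k\prime}x_2^k)=\sum_{j\ge0}c_js^j,$$
where $c_j\ge0$, $\sum_jc_j$ is bounded, and $c_1=\|D_k\|_F^2/T$. The difference quotient between $0$ and $s$ is therefore $c_1+O(s)$. Hence $\|D_k\|_F^2/T$ converges in probability to the derivative $d_k$ of $\kappa_k$ at zero.

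From (A.11), $\kappa_k(0)=0$ and $d_{k+1}=1+\gamma\theta_k^2d_k$. Bessel's inequality gives $d_k\le\tau_k^2$. Boundedness of $d_k$ forces $\lim_k\gamma\theta_k^2=(1-\tau^{-2})^2/\gamma<1$, and so
$$d_k\to d=\frac{\gamma}{\gamma-(1-\tau^{-2})^2}.$$
By Bessel's inequality, (A.12) and Lemma 1(c),
$$\lim_k\limsup_TT^{-1}E\|D_k-\tau^2J\|_F^2=0 .$$
Thus $\mathrm{tr}J^2/T\to d/\tau^4$ in probability.

The symmetric part $D$ of $D_k$ has bounded norm for fixed $k$, and its law is invariant under orthogonal conjugation. Write $\langle\cdot\rangle=\mathrm{tr}(\cdot)/T$. Asymptotic freeness (Collins and Śniady, 2006) and concentration of Haar measure give
$$\langle(D\Gamma)^2\rangle=\langle D\rangle^2\{\langle\Gamma^2\rangle-\langle\Gamma\rangle^2\}+\langle D^2\rangle\langle\Gamma\rangle^2+o_p(1).$$
Here $\langle\Gamma\rangle=\lambda$ and $\langle\Gamma^2\rangle\to\lambda^2\sum_k\alpha_k^2$. Letting $k\to\infty$ shows that $\chi\to\chi_*$ in probability. Part (i) follows from Theorems 1 and 2.

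*Step 4: the gap.* Let $J_S=E_Z(SS')$ and $\Xi=E_Z\{(S-\psi)(S-\psi)'\}$. Since $S=E(e\mid Z,n)$,
$$J_S=J+\Xi+N+N',\qquad T^{-1}E\,\mathrm{tr}\,\Xi=\mathrm{risk}(\psi)-\mathrm{risk}(S).$$
Lemma 1(c) and Step 1 give $\mathrm{risk}(\psi)\to1-\tau^{-2}$. So the bounded variable $\mathrm{tr}\,\Xi/T$, which does not depend on $\lambda$, has mean bounded away from zero.

Let $\chi_S$ be the index of Theorem 2 for the Bayes residual. Its normalization changes $\chi_S$ by $o(1)$. As $\Gamma\succeq C^{-1}\lambda I$, Lemma 1(c) gives
$$\chi_S\ge\chi_*+C^{-1}\lambda^2(\mathrm{tr}\,\Xi/T)^2-o_p(1).$$
Hence $\liminf E(\chi_S-1)_+>0$ for all $\lambda$ such that $\chi_*$ is slightly below one. For these $\lambda$, Theorems 1(iii) and 2 give recovery in the unrestricted class, while part (i) rules out recovery in polynomial time. $\Box$
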